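# On the Chvátal Rank of Irrational Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chvátal-Gomory procedure terminates on polytopes and on rational polyhedra. We determine which condition on the constraint matrix can replace rationality for unbounded polyhedra. Given a real matrix $A$ of full column rank $n$, consider all line-free polyhedra obtained by bounding entries of $Ax$ from above or below. We show that the procedure terminates on all of them if and only if a Diophantine constant $\kappa(A)$ is finite. The largest number of rounds lies between $\kappa(A)/2$ and $C_n\kappa(A)\log(2\kappa(A))$. Matrices from totally real number fields meet the criterion, even though the procedure may then end at a non-polyhedral set. Littlewood's conjecture is equivalent to its failure on an explicit family of $3\times3$ matrices. We also show that, for a random constraint matrix of fixed size with $n\ge2$ and positive $\ell$-bit entries, the largest rank over all row and variable bounds is $\ell^{1+o(1)}$ with probability tending to one.

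**Keywords:** Closure · Chvátal rank · Irrational polyhedra · Diophantine approximation.

## 1 Introduction

A *Chvátal-Gomory (CG) cut* for a closed convex set $K\subseteq\mathbb R^n$ is an inequality $cx\ge\lceil\delta\rceil$, where $c\in\mathbb Z^n$ and $cx\ge\delta$ is valid for $K$. The points of $K$ that satisfy all CG cuts form the *closure* $K^{(1)}$. We put $K^{(0)}=K$ and $K^{(t+1)}=(K^{(t)})^{(1)}$.

Schrijver [20] proved two theorems about a rational polyhedron: its closure is a rational polyhedron, and finitely many rounds produce its integer hull. For bounded sets neither needs rational data. Termination goes back to Chvátal [6] and Schrijver [20], and polyhedrality is due to Dunkel and Schulz [13] and to Dadush, Dey and Vielma [11].

This leaves unbounded irrational polyhedra. Zhu [21] asked what could replace rational data there, and proved polyhedrality for a class whose unbounded facets have rational normals. Zhu later showed that a nonempty closure of a polyhedron is a rational polyhedron exactly when the recession cone is rational [22]. So the first of Schrijver's theorems stops at rational recession cones. We show that the second goes further, and we find the exact condition on the matrix.

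Upper indices refer to vectors and lower indices to numbers. Throughout, $A\in\mathbb R^{m\times n}$ has rank $n$ and rows $a^1,\dots,a^m$.

**Definition 1.** For a polyhedron $P$ containing no line, let
$$P_{\mathbb Z}:=\operatorname{conv}(P\cap\mathbb Z^n)+\operatorname{rec}P .$$
The *rank* of $P$ is the least $t$ with $P^{(t)}=P_{\mathbb Z}$, or $\infty$ if there is none. An *$A$-polyhedron* is a line-free set $\{x\mid b'\le Ax\le b''\}$, where the entries of $b',b''$ are real or infinite. The supremum of the ranks of all $A$-polyhedra is denoted by $\rho(A)$.

If $P$ is rational or bounded, $P_{\mathbb Z}$ is its integer hull. If $P$ has an interior integer point, Dirichlet's theorem shows that $P_{\mathbb Z}$ is the closed integer hull. In all cases $P_{\mathbb Z}=\bigcap_tP^{(t)}$ (see Sect. 2.2), so finite rank means that the procedure terminates. The usual Chvátal rank of a matrix uses one-sided systems and is at most $\rho(A)$.

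**Definition 2.** A *multiplier* is a vector $y\in\mathbb R^m$ such that $yA\in\mathbb Z^n$ and the rows $a^i$ with $y_i\ne0$ are linearly independent. Let $\kappa(A)$ be the least $\kappa\in[1,\infty]$ such that, for every multiplier $y$ and every $u\in\mathbb Z^n$, the number
$$|y|\cdot|Au|:=\sum_i|y_i|\,|a^iu|$$
is either $0$ or at least $1/\kappa$.

Our main result is the following.

**Theorem 1.** *Every $A$-polyhedron has finite rank if and only if $\kappa(A)<\infty$. Moreover,*
$$\tfrac12\,\kappa(A)\ \le\ \rho(A)\ \le\ C_n\,\kappa(A)\log\bigl(2\kappa(A)\bigr),$$
*where $C_n$ depends only on $n$. If $\kappa(A)=\infty$, then some $A$-polyhedron that is a translated simplicial cone has infinite rank.*

For rational $A$, the finiteness of $\rho(A)$ is a theorem of Blair and Jeroslow [2] and of Cook, Gerards, Schrijver and Tardos [10]. If $A$ is integral with subdeterminants at most $\Delta$ in absolute value, the bound in [10] has order $\Delta^{n+1}$ for fixed $n$. Cramer's rule gives $\kappa(A)\le\Delta$, so Theorem 1 lowers this to $C_n\Delta\log(2\Delta)$. This is optimal up to the logarithm: the rows $(1,\pm2j)$ have $\Delta=4j$ and $\kappa\ge2j$. Bogart, Raymond and Thomas [3] observed that, even for integer matrices, a characterization was known only for rank zero.

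The condition $\kappa(A)<\infty$ can be put in classical terms.

**Theorem 2.** *We have $\rho(A)<\infty$ if and only if every nonsingular $n\times n$ submatrix $B$ of $A$ satisfies both of the following:*

- *(a) For each $u\in\mathbb Z^n$, the rows of $B$ that vanish at $u$ have a rational common kernel.*
- *(b) The product of the nonzero entries of $Bu$ is bounded away from zero for $u\in\mathbb Z^n\setminus\{0\}$.*

Write $\langle\cdot\rangle$ for the distance to the nearest integer.

**Corollary 1.**

1. *For $n=2$, $\rho(A)<\infty$ if and only if every nonzero row has a rational direction or a slope with bounded partial quotients.*
2. *Let $\theta_1,\dots,\theta_n$, $n\ge2$, be the roots of an irreducible monic integer polynomial, all real. Then $A=(\theta_i^{\,j-1})_{i,j}$ has $\rho(A)<\infty$. Yet if $P=\{x\mid Ax\ge b\}$ with $b_1\notin\mathbb Z[\theta_1]$, then $P_{\mathbb Z}$ is not a polyhedron.*
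3. *For irrational $\alpha,\beta$, the matrix*
$$\begin{pmatrix}1&0&0\\-\alpha&1&0\\-\beta&0&1\end{pmatrix}$$
*has $\rho=\infty$ if and only if $\liminf_{q\to\infty}q\langle q\alpha\rangle\langle q\beta\rangle=0$. Hence Littlewood's conjecture holds if and only if all these matrices have $\rho=\infty$.*

If no row of $B$ vanishes at a nonzero integer vector, then (a) is automatic and (b) says that the lattice $B\mathbb Z^n$ has positive norm minimum. The closest earlier work on this side is German's characterization of such lattices through Klein polyhedra [16], which does not involve cutting-planes.

Theorem 1 also has a consequence for ordinary integer programs. The rows $(1,\pm2j)$ show that the rank can be exponential in the bit length, already in the plane. Typically it is almost linear in every fixed dimension, even when the right-hand side is chosen after seeing the matrix.

**Theorem 3.** *Fix $n\ge2$ and $m\ge1$. Let $G$ be uniform in $\{1,\dots,2^\ell\}^{m\times n}$, and let $A$ consist of the rows of $G$ and the $n$ unit rows. With probability tending to $1$ as $\ell\to\infty$,*
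$$\ell/\log\ell\ \le\ \rho(A)\ \le\ C'_n\,\ell\log^2\ell .$$

In particular, the upper bound holds simultaneously for all packing and covering polyhedra with matrix $G$. Random lattices were used to study individual CG cuts by Aliev and Letchford [1].

Section 2 proves Theorem 1. Section 3 derives Theorem 2 and Corollary 1, and Sect. 4 proves Theorem 3. Constants in $O(\cdot)$ depend only on $n$.

## 2 Equivalent Condition for Finite Rank

Let $P$ be a nonempty line-free polyhedron. Taking the closure is monotone, and it commutes with unimodular maps and integer translations. A linear function bounded below on a set is nonnegative on its recession cone. Hence every nonempty $P^{(t)}$ has recession cone $\operatorname{rec}P$, and $P_{\mathbb Z}\subseteq P^{(t)}$.

Call $c\in\mathbb R^n$ *coercive* if $cr>0$ for all nonzero $r\in\operatorname{rec}P$. Its sublevel sets in $P$ are then compact.

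**Lemma 1.** *The set $P_{\mathbb Z}$ is closed. Every point outside it violates an inequality $cx\ge\beta$ that is valid for $P_{\mathbb Z}$ and has $c$ coercive.*

*Proof.* We may assume $P_{\mathbb Z}\neq\emptyset$. The set $\operatorname{cl}P_{\mathbb Z}$ has recession cone $\operatorname{rec}P$, so each of its exposed points is the unique minimizer of a coercive vector. That minimum is attained at an integer point of $P$. By Straszewicz's theorem all extreme points are therefore integral, and $\operatorname{cl}P_{\mathbb Z}=P_{\mathbb Z}$ follows [18, Theorems 18.5 and 18.6]. A strictly separating vector can be made coercive by adding a small multiple of a coercive one. □

We use two known results. The first is stated in [9] for rational polyhedra. It extends to compact convex sets by enclosing them in a rational polytope without integer points.

**Lemma 2 (Cook, Coullard and Turán [9]).** *If $F\subseteq\mathbb R^n$ is compact and convex and contains no integer point, then $F^{(t)}=\emptyset$ for some $t=O(1)$.*

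**Lemma 3 (Minkowski, Mahler; see [4]).** *Let $\lambda_1\le\dots\le\lambda_k$ be the successive minima of a full lattice $\Lambda$ with respect to a symmetric convex body $M$ in dimension $k\le n$. Let $\lambda_i^*$ be those of the dual lattice $\Lambda^*$ with respect to the polar body. Then*
$$\lambda_1\cdots\lambda_k\operatorname{vol}M\le2^k\det\Lambda,\qquad \lambda_1^*\lambda_k=O(1),\qquad \lambda_1\lambda_k^*=O(1),$$
*and $\Lambda$ has a basis contained in $k\lambda_kM$.*

### 2.1 Cones of Large Rank

For the lower bound we follow a point that survives each round after one lattice step. This device is due to Chvátal, Cook and Hartmann [7]; see also [8].

**Proposition 1.** *We have $\rho(A)\ge\kappa(A)/2$. If $\kappa(A)=\infty$, then some $A$-polyhedron that is a translated simplicial cone has infinite rank.*

*Proof.* A single non-integer point is an $A$-polyhedron, so $\rho(A)\ge1$. Let $y$ be a multiplier and let $u\in\mathbb Z^n$ satisfy $\sigma:=|y|\cdot|Au|>0$. Put $d=yA$. Choose a set $S$ of $n$ independent rows containing the support of $y$. After changing signs of rows, $a^iu\ge0$ for $i\in S$. Let $J=\{j\in S\mid a^ju>0\}$.

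Let $N$ be the common kernel of the rows in $S\setminus J$, and let $\hat N$ be the smallest rational subspace containing $N$. For $v\in\hat N$ define
$$P_v:=\{x\mid a^i(x-v)\ge0,\ i\in S\},\qquad F_v:=P_v\cap(v+N).$$

*Claim.* $v+tu\in P_v^{(t)}$ for all integers $t\ge0$.

*Proof (of Claim).* Assume this for $t$, and let $cx\ge\delta$ be valid for $P_v^{(t)}$ with $c\in\mathbb Z^n$. Then $c$ is a nonnegative combination of the rows in $S$. If $cu\ge1$, then $c(v+(t+1)u)\ge\delta+1$. If $cu=0$, then $c$ vanishes on $N$, and hence on $\hat N$ because it is integral. In that case $\delta\le0$, so $c(v+(t+1)u)=0\ge\lceil\delta\rceil$. ⋄

The points $v+tu$ lie in the face $F_v$, and
$$(P_v)_{\mathbb Z}\cap F_v=\operatorname{conv}(F_v\cap\mathbb Z^n)+\operatorname{rec}F_v.$$
If $N\ne\hat N$, choose $v\in\hat N\setminus(N+\mathbb Z^n)$. The displayed set is then empty, so $P_v$ has infinite rank.

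Now let $N$ be rational. Every integer point $x\in F_v$ satisfies
$$\sum_{j\in J}|y_j|\,a^j(x-v)\ \ge\ |d(x-v)|\ \ge\ \langle dv\rangle .$$
The inequality between the two outer terms therefore holds on $(P_v)_{\mathbb Z}\cap F_v$. At $v+tu$ its left side equals $t\sigma$, so $P_v$ has rank at least $\langle dv\rangle/\sigma$. Some $y_j$ with $j\in J$ is nonzero, so $d$ does not vanish on $N$. Choosing $v$ with $dv=1/2$ proves the first assertion.

If $\kappa(A)=\infty$, take a sequence of pairs with $\sigma_k\to0$ that share $S$, $J$ and the signs. We may assume that $N$ is rational. Each set $\{v\mid\langle d^kv\rangle\ge1/4\}$ has measure $1/2$ in the torus $N/(N\cap\mathbb Z^n)$. So some $v$ belongs to infinitely many of these sets, and $P_v$ has infinite rank. □

### 2.2 Cutting Off a Small Cap

In this subsection $K=P^{(s)}$ is nonempty. The next lemma is classical for rational polyhedra [7, 9]. We prove it because $K$ need not be polyhedral.

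**Lemma 4.** *Let $c\in\mathbb Z^n$ be coercive and $\omega\ge1$. Suppose that $cx\ge\beta-\omega$ holds on $K$ and $cx\ge\beta$ holds on $K\cap\mathbb Z^n$. Then $cx\ge\beta$ holds on $K^{(t)}$ for some $t=O(\omega)$.*

*Proof.* After one round the right-hand side is an integer. So it suffices to raise a valid inequality $cx\ge\delta$, with $\delta<\beta$ an integer, to $cx\ge\delta+1$ in $O(1)$ rounds. Let $H=\{x\mid cx=\delta\}$. We first show that
$$K^{(1)}\cap H\subseteq(K\cap H)^{(1)}.\tag{1}$$

Assume $K\cap H\ne\emptyset$. Let $f\in\mathbb Z^n$ have minimum $\mu$ on this compact set, and choose $\eta$ with $\lceil\mu\rceil-1<\eta<\mu$. For $k\in\mathbb N$, the sets
$$\{x\in K\mid fx+k(cx-\delta)\le\eta\}$$
decrease, are compact for large $k$, and have empty intersection. So one of them is empty. For that $k$, the inequality $fx+k(cx-\delta)\ge\lceil\mu\rceil$ is a CG cut of $K$. This proves (1).

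The set $K\cap H$ contains no integer point. By iterating (1) and applying Lemma 2, we get $K^{(t)}\cap H=\emptyset$ for some $t=O(1)$. Then $K^{(t)}$ is empty, or $c$ attains on it a minimum larger than $\delta$. One more round gives $cx\ge\delta+1$. □

We next adapt the bit-scaling method of Eisenbrand and Schulz [15]. Here the normal is real, and only the part to be removed has to be small.

**Proposition 2.** *Let $c\in\mathbb R^n$ be coercive, and let $cx\ge\beta$ hold on $K\cap\mathbb Z^n$. Suppose that the cap $D=\{x\in K\mid cx\le\beta\}$ has $\ell_1$-diameter at most $W$, where $W\ge2$. Then $cx\ge\beta$ holds on $K^{(t)}$ for some $t=O(W\log W)$.*

*Proof.* Let $x^0$ minimize $c$ on $K$. We may assume $cx^0<\beta$, and we scale $(c,\beta)$ so that $\beta-cx^0=4W$. Put $\psi(x)=c(x-x^0)$. Let $Q$ be a unit cube with integer vertices that contains $c$. Shrinking a point of $K$ towards $x^0$ until it lies in $D$ shows that
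$$|g(x-x^0)-\psi(x)|\le\|x-x^0\|_1\le\max\{W,\psi(x)/4\}\qquad(x\in K,\ g\in Q).\tag{2}$$
In particular $g(x-x^0)\ge\frac34\psi(x)-W$ on $K$, so every $g\in Q$ is coercive.

Suppose first that all integer points of $K$ have $\psi>8W$, and take a vertex $g$ of $Q$. By (2), $g(x-x^0)$ is at least $-W$ on $K$, at least $6W$ on $K\cap\mathbb Z^n$, and at most $5W$ on $D$. Lemma 4 removes $D$ in $O(W)$ rounds.

Otherwise some integer point of $K$ has $\psi\le8W$. Translate it to the origin. By (2), $\|x^0\|_1\le2W$ and $-gx^0\le10W$ for $g\in Q$. Any $x\in K$ with $gx\le0$ then has $\psi(x)\le16W$, and hence $\|x\|_1\le6W$. Consequently the functions
$$\phi_t(g):=\min\{gx\mid x\in K^{(t)}\},\qquad\phi(g):=\min\{gx\mid x\in K\cap\mathbb Z^n\}$$
are $6W$-Lipschitz on $Q$ for the maximum norm. They also satisfy $\phi-11W\le\phi_t\le\phi$. Call $g$ *settled* at time $t$ if $\phi_t(g)=\phi(g)$.

By Lemma 4, the vertices of $Q$ are settled after $O(W)$ rounds. Suppose that all points of $Q\cap2^{-k}\mathbb Z^n$ are settled at time $t$. Then $\phi-\phi_t\le12W2^{-k-1}$ on $Q$. Let $g\in Q$ have $qg\in\mathbb Z^n$ for a positive integer $q\le2^{k+1}$. Lemma 4, applied to $qg$ with $\omega=12W$, settles $g$ in $O(W)$ further rounds. By induction on $k$, all points of $Q$ with common denominator at most $(12W)^n$ are settled at some time $t=O(W\log W)$.

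On $Q$, the function $\phi$ is the minimum of the linear functions $g\mapsto gz$, where $z\in K\cap\mathbb Z^n$ and $\|z\|_1\le6W$. Let $z^*$ attain this minimum at $c$. Then $c$ lies in the polytope
$$\{g\in Q\mid gz^*\le gz\text{ for all such }z\},$$
on which $\phi$ is linear. Its inequalities are integral, with normals of $\ell_1$-norm at most $12W$. Each of its vertices thus has a common denominator at most $(12W)^n$ and is settled. Since $\phi_t$ is concave, $c$ is settled too. □

Every cap is compact, so Lemma 1 and Proposition 2 give $\bigcap_tP^{(t)}=P_{\mathbb Z}$.

### 2.3 Long Lattice Segments

A cap without long lattice segments is small in a suitable basis of $\mathbb Z^n$. We now show that, when $\kappa(A)<\infty$, long lattice segments are dealt with by relaxations of lower dimension.

Let $P=\{x\mid Ax\ge b\}$ and $\kappa(A)\le\kappa<\infty$. Fix $u\in\mathbb Z^n\setminus\{0\}$. Let $I=\{i\mid a^iu=0\}$, let $J$ be the set of the other rows, and put
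$$N:=\ker A_I,\qquad M:=\{x\mid |a^jx|\le|a^ju|,\ j\in J\}.$$
Let $\pi:\mathbb R^n\to\mathbb R^n/N$ be the quotient map and $\Lambda=\pi(\mathbb Z^n)$. An *axis* is a line of the form $\pi(\ker A_T)$ with $T\subseteq I$. It is *free* if it is contained in $\pi(\ker A_J)$.

**Lemma 5.**

1. *The space $N$ is spanned by integer vectors lying in $O(\kappa)M$. In particular $\Lambda$ is a lattice, with dual $\Lambda^*=\mathbb Z^n\cap N^\perp$.*
2. *Every axis that is not free is spanned by a vector of $\Lambda\cap\kappa\,\pi(M)$.*

*Proof.* Let $T\subseteq I$, $X=\ker A_T$ and $d\in\mathbb Z^n$. Whenever the left side is finite, linear programming duality gives
$$\sup\{dx\mid x\in M\cap X\}=\min\{|y|\cdot|Au|\ :\ yA=d,\ \operatorname{supp}y\subseteq T\cup J\}.$$
An optimal $y$ of minimal support is a multiplier. Otherwise we could move along a linear dependency within its support, at constant objective value, until an entry vanishes. Hence
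$$\sup\{dx\mid x\in M\cap X\}\in\{0\}\cup[1/\kappa,\infty].\tag{3}$$

For part 1 take $X=N$. Since $A$ has rank $n$, the set $M\cap N$ is a symmetric convex body in $N$. By (3), the restrictions to $N$ of the integer linear functions form a discrete group. This group spans the dual space of $N$, so it has rank $\dim N$. Thus $\mathbb Z^n\cap N^\perp$ has rank $n-\dim N$, and $N$ is rational. The group is then the dual lattice of $N\cap\mathbb Z^n$, and $\lambda_1^*\ge1/\kappa$ by (3). Lemma 3 gives the spanning vectors.

For part 2 let $\pi(X)$ be an axis that is not free. The set $M\cap X$ is the sum of a polytope and $X\cap\ker A_J$, so $\pi(M\cap X)$ is a segment $[-w,w]$ with $w\ne0$. By (3), the nonzero group $\{dw\mid d\in\Lambda^*\}$ equals $\theta\mathbb Z$ for some $\theta\ge1/\kappa$. Then $w/\theta\in\Lambda\cap\kappa\,\pi(M)$. □

Let $\bar P\subseteq\mathbb R^n/N$ be the line-free polyhedron defined by the rows in $I$. Its closures and the set $\bar P_{\mathbb Z}$ are taken with respect to $\Lambda$. The next proof uses conformal decompositions, as in the proximity theorem of [10].

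**Proposition 3.** *There is a constant $\gamma_n$ with the following property. If $p\pm\gamma_n\kappa u\in P$ and $\pi(p)\in\bar P_{\mathbb Z}$, then $p\in P_{\mathbb Z}$.*

*Proof.* From the first hypothesis we use only that all points of $p+\gamma_n\kappa M$ satisfy the rows in $J$.

In $\mathbb R^n/N$, say that $w$ *conforms* to $v$ if each $a^iw$, $i\in I$, is zero or has the sign of $a^iv$. The vectors conforming to $v$ form a pointed cone whose extreme rays lie on axes. So $v$ is a sum of at most $n$ conforming vectors that lie on axes.

Write $\pi(p)=q+v$ with $q\in\operatorname{conv}(\bar P\cap\Lambda)$ and $v\in\operatorname{rec}\bar P$, and decompose $v$ in this way. The terms on non-free axes are nonnegative multiples of lattice vectors in $\operatorname{rec}\bar P$, so they can be absorbed into $q$. The other terms add up to $\pi(r)$ with $A_Jr=0$ and $A_Ir\ge0$, so that $r\in\operatorname{rec}P$. Replacing $p$ by $p-r$, we may assume
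$$\pi(p)=\sum_k\theta_kz^k,\qquad z^k\in\bar P\cap\Lambda,\quad\theta_k>0,\quad\sum_k\theta_k=1 .$$
Fix $R\ge\max_k\|A_Iz^k\|_\infty$. Only finitely many $z\in\bar P\cap\Lambda$ have $\|A_Iz\|_\infty\le R$. Among the representations of $\pi(p)$ by these points, take one that minimizes $\sum_k\theta_k\|A_Iz^k\|_2^2$.

*Claim.* $z^k-z^l\in n\kappa\,\pi(M)$ for all $k,l$.

*Proof (of Claim).* Decompose $z^k-z^l$ as above. Terms on free axes lie in $\pi(M)$. By Lemma 5, any other term is $\alpha w$ with $\alpha>0$ and $w\in\Lambda\cap\kappa\,\pi(M)$. It suffices to show $\alpha\le1$.

Suppose $\alpha>1$. For each $i\in I$, the values of $a^i$ at $z^k-w$ and $z^l+w$ lie between its values at $z^k$ and $z^l$. So both new points are allowed. Move a small weight $\varepsilon$ from each of $z^k,z^l$ to them. This preserves the mean and changes the objective by
$$-2\varepsilon\,(A_Iw)\cdot A_I(z^k-z^l-w)<0,$$
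a contradiction. ⋄

By the claim there are $e^k\in n\kappa M$ with $\pi(e^k)=z^k-\pi(p)$. Their mean $e=\sum_k\theta_ke^k$ lies in $N$. The points $x^k=p+e^k-e$ belong to $p+2n\kappa M$, project to $z^k$, and have mean $p$.

By Lemma 5, the fibre $\pi^{-1}(z^k)$ is tiled by parallelepipeds with integer vertices and edges in $O(\kappa)M$. For a suitable $\gamma_n$, the point $x^k$ is therefore a convex combination of integer points of this fibre that lie in $p+\gamma_n\kappa M$. These points satisfy the rows in $J$. They also satisfy the rows in $I$, because $z^k\in\bar P$. □

*Proof (of Theorem 1).* By Proposition 1, only the upper bound remains. Fix $\kappa<\infty$. Let $T_n$ be the supremum of $\rho(A)$ over all matrices of full column rank with at most $n$ columns and $\kappa(A)\le\kappa$, and let $T_0=0$. We show that $T_n\le T_{n-1}+O(\kappa\log(2\kappa))$.

Deleting, repeating or negating rows does not increase $\kappa(A)$. So let $P=\{x\mid Ax\ge b\}$ be nonempty and line-free, and put $K=P^{(T_{n-1})}$.

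Take any nonzero $u\in\mathbb Z^n$. In a basis of $\Lambda$, the matrix of $\bar P$ has fewer than $n$ columns. Its constant is at most $\kappa$, since its multipliers are multipliers of $A$ and its lattice vectors lift to $\mathbb Z^n$. Cuts in the quotient pull back to cuts in $\mathbb R^n$, so $\pi(K)\subseteq\bar P^{(T_{n-1})}=\bar P_{\mathbb Z}$. Proposition 3 now gives
$$p\pm\gamma_n\kappa u\in K\ \text{ for some }u\in\mathbb Z^n\setminus\{0\}\quad\Longrightarrow\quad p\in P_{\mathbb Z}.\tag{4}$$

Let $x^*\in K\setminus P_{\mathbb Z}$. Take $cx\ge\beta$ from Lemma 1, and let $D=\{x\in K\mid cx\le\beta\}$. The set $(D+x^*)/2$ lies in $K\setminus P_{\mathbb Z}$. By (4), the compact symmetric convex set $(D-D)/(4\gamma_n\kappa)$ contains no nonzero integer point. The same is true of a slightly larger symmetric convex body.

By Lemma 3, the dual lattice $\mathbb Z^n$ has a basis of linear functions that are $O(1)$ on this body. In these coordinates $D$ has $\ell_1$-diameter $O(\kappa)$. Proposition 2 removes $x^*$ from $K$ in $O(\kappa\log(2\kappa))$ rounds, and this number does not depend on $x^*$. □

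## 3 Chvátal Rank of Irrational Matrices

The constant $\kappa(A)$ is the maximum of $\kappa(B)$ over the nonsingular $n\times n$ submatrices $B$. Each $\kappa(B)$ depends only on the lattice $\Lambda=B\mathbb Z^n$, because the sums in Definition 2 are the numbers $|y|\cdot|s|$ with $y\in\Lambda^*$ and $s\in\Lambda$. We write $\kappa(\Lambda)$ for it.

Call $J\subseteq[n]$ *rational* if $\Lambda_J:=\Lambda\cap\mathbb R^J$ spans the coordinate subspace $\mathbb R^J$. Condition (a) says that the support of every vector of $\Lambda$ is rational. For rational sets $J_0\subsetneq J$, the projection of $\Lambda_J$ to the coordinates in $J\setminus J_0$ is a lattice, which we call a *minor* of $\Lambda$.

A minor of a minor is a minor. Minors also inherit (a), because any vector of the minor has a lift whose entries on $J_0$ are all nonzero.

**Definition 3.** For $t\in\mathbb R^k$ let $M(t)=\{x\mid|x_i|\le|t_i|\text{ for all }i\}$. A lattice $\Gamma\subseteq\mathbb R^k$ is *$h$-skew* if it contains a vector $t$ without zero entries such that its successive minima with respect to $M(t)$ satisfy $\lambda_1=1$ and $\lambda_k>h$.

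**Lemma 6.** *If $\Lambda$ satisfies (a) and $\kappa(\Lambda)>h\ge1$, then $\Lambda$ has an $h$-skew minor.*

*Proof.* Take a minor $\Gamma$ of least dimension $k$ for which there are $y\in\Gamma^*$ and $t\in\Gamma$ with $0<|y|\cdot|t|<1/h$. Any such $t$ has no zero entry, since otherwise we could restrict to its support. Also $|y|\cdot|s|>0$ for all nonzero $s\in\Gamma$, since otherwise we could project out the support of $s$.

Replace $t$ by a nonzero vector of the finite set $\Gamma\cap M(t)$ that minimizes $|y|\cdot|t|$. For this new $t$, the interior of $M(t)$ contains no nonzero lattice vector, so $\lambda_1=1$. Among $k$ independent lattice vectors in $\lambda_kM(t)$, some $s$ has $ys\ne0$. Hence $1\le|ys|\le\lambda_k\,|y|\cdot|t|$, and $\lambda_k>h$. □

*Proof (of Theorem 2).* By Theorem 1, it suffices to show that $\kappa(B)<\infty$ is equivalent to (a) and (b).

Let $\kappa=\kappa(B)<\infty$, and let $s=Bu\ne0$ have support $J$. Lemma 5, applied to $B$, gives (a). It also gives $|J|$ independent vectors of $\Lambda_J$ in $O(\kappa)M(s)$. Thus
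$$\det\Lambda_J\le O(\kappa^n)\prod_{j\in J}|s_j|.$$
There are finitely many sets $J$, so (b) follows.

Conversely, assume (a) and (b). Let $\Gamma$ be an $h$-skew minor given by $J_0\subsetneq J$, with vector $t$. We can lift $t$ to a vector of $\Lambda_J$ whose $J_0$-part lies in a fixed fundamental parallelepiped of $\Lambda_{J_0}$. So (b) bounds $\prod_i|t_i|$ from below by a positive constant depending only on $\Lambda$. By Lemma 3,
$$h<\lambda_k\le\lambda_1\cdots\lambda_k\le\det\Gamma\Big/\prod_i|t_i| .$$
There are finitely many minors, so $h$ is bounded. Lemma 6 gives $\kappa(B)<\infty$. □

*Proof (of Corollary 1).* For part 1, condition (a) always holds in the plane. For two independent rows, $\max_i|a^iu|$ is comparable to $\|u\|$. So (b) says that, for each row $a$, the nonzero values of $\|u\|\,|au|$ are bounded away from zero. This means that $a$ has a rational direction or a badly approximable slope, that is, one with bounded partial quotients.

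For part 2, the product $\prod_ia^iu$ with $u\neq0$ is the norm of a nonzero algebraic integer, so (a) and (b) hold. The group $a^1\mathbb Z^n=\mathbb Z[\theta_1]$ is dense. Given $\varepsilon>0$, take $z\in\mathbb Z^n$ with $0<a^1z-b_1<\varepsilon$. Take $r$ with $a^1r=0$ and $a^ir>0$ for $i>1$. By Dirichlet's theorem, there are integer points arbitrarily close to the ray $z+\mathbb R_+r$ and arbitrarily far along it. So $a^1x$ has infimum $b_1$ on $P_{\mathbb Z}$. This infimum is not attained, so $P_{\mathbb Z}$ is not a polyhedron.

For part 3, write $u=(q,p_1,p_2)$. If $q=0$, the kernel in (a) is a coordinate subspace and the product in (b) is a nonzero integer. If $q\ne0$, no row vanishes at $u$. So (a) holds, and (b) says that $\inf_{q\ge1}q\langle q\alpha\rangle\langle q\beta\rangle>0$. All these terms are positive, so the infimum is zero exactly when the lower limit is zero. □

## 4 Chvátal Rank of Random Integer Matrices

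### 4.1 Outline of the Proof

By Theorem 1 it suffices to estimate $\kappa(A)$. The first step shows that few sublattices of $\mathbb Z^n$ have large $\kappa$. For $H,h\ge2$ put
$$\varepsilon(H,h):=\max_{2\le k\le n}\Bigl(\frac{\log H}{h}\Bigr)^{k-1}(\log h)^{k-2}.$$

**Proposition 4.** *The number of sublattices $\Lambda\subseteq\mathbb Z^n$ with index at most $H$ and $\kappa(\Lambda)>h$ is $O(\varepsilon(H,h)H^n)$.*

The second step passes from lattices to matrices. It also obtains the lower bound, from the following result.

**Lemma 7 (Hensley [17]).** *Fix $\alpha>0$. Among the reduced fractions $a/b$ with $0\le a<b\le x$, the proportion whose partial quotients are all at most $\alpha\log x$ tends to $\exp(-12/(\pi^2\alpha))$ as $x\to\infty$.*

### 4.2 The First Step

We count lattices through their successive minima, in the manner of Schmidt [19].

**Lemma 8.** *For $2\le k\le n$, the number of $h$-skew sublattices of $\mathbb Z^k$ with index at most $H$ is $O(\varepsilon(H,h)H^k)$.*

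*Proof.* Let $\Gamma$ be such a lattice, with vector $t$. Round each $|t_i|$ up to a power of two $\tau_i$, and each $\lambda_i$ up to a power of two $\mu_i$. Then $\tau_i\ge1$, $\mu_1=1$ and $\mu_k>h$. By Lemma 3,
$$V:=\prod_i\tau_i\mu_i\le4^k\det\Gamma\le4^kH .$$

Fix $\tau$ and $\mu$. Consider the tuples $(v^1,\dots,v^k)$ of independent integer vectors with $v^i\in k\mu_iM(\tau)$. There are $O(V^k)$ of them. Each has determinant $O(V)$, so it generates a sublattice of index $O(1)$ in any $\Gamma$ with these parameters that contains it. It therefore lies in only $O(1)$ such lattices.

On the other hand, let $w^1,\dots,w^k\in\Gamma$ be independent vectors attaining the successive minima. Every choice
$$v^i=w^i+\sum_{j<i}c_{ij}w^j,\qquad c_{ij}\in\mathbb Z,\quad0\le c_{ij}<\mu_i/\mu_j,$$
gives one of our tuples. So $\Gamma$ contains at least $\prod_{j<i}\mu_i/\mu_j\ge\mu_k^{k-1}$ of them, where the inequality keeps only the pairs with $j=1$ or $i=k$. Hence $O(V^k\mu_k^{1-k})$ lattices have the parameters $\tau,\mu$.

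Given $\mu$ and $V$, there are $O((\log H)^{k-1})$ choices of $\tau$. Given $\mu_k=2^r$, there are at most $(r+1)^{k-2}$ choices of $\mu$. Summing over the powers of two $V\le4^kH$ and $2^r>h$ proves the lemma. □

*Proof (of Proposition 4).* For a sublattice of $\mathbb Z^n$ of finite index, all sets $J$ are rational. By Lemma 6, it suffices to fix $J_0\subsetneq J$ and count the lattices whose corresponding minor $\Gamma$ is $h$-skew. Put $p=|J_0|$, $k=|J\setminus J_0|$ and $q=n-|J|$. Skewness forces $k\ge2$.

Let $D_1,D_2,D_3$ be the indices of $\Lambda_{J_0}$, of $\Gamma$, and of the projection $\Gamma'$ of $\Lambda$ to the coordinates outside $J$. Their product is the index of $\Lambda$. Given these three lattices, $\Lambda_J$ is determined by a homomorphism $\Gamma\to\mathbb Z^p/\Lambda_{J_0}$. Then $\Lambda$ is determined by a homomorphism $\Gamma'\to\mathbb Z^{p+k}/\Lambda_J$. This gives $D_1^k(D_1D_2)^q$ choices.

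By the Hermite normal form, $\mathbb Z^r$ has $O(X^r)$ sublattices of index at most $X$. Round each $D_i$ up to a power of two $X_i$. By Lemma 8, the number of lattices $\Lambda$ with given $X_1,X_2,X_3$ is
$$O\bigl(\varepsilon(H,h)\,X_1^{\,n}X_2^{\,k+q}X_3^{\,q}\bigr).$$
If $p\ge1$, only $X_1$ has exponent $n$. If $p=0$, then $X_1=1$, and of the remaining variables only $X_2$ has exponent $n$. In both cases the sum over $X_1X_2X_3\le8H$ is $O(\varepsilon(H,h)H^n)$. □

### 4.3 The Second Step

*Proof (of Theorem 3).* Put $R=2^\ell$ and $h=\ell\log\ell$.

For the upper bound, we show that $\kappa(A)\le h$ with probability tending to one. There are boundedly many choices of $n$ rows, and the identity matrix has $\kappa=1$. So fix a choice with $r\ge1$ rows of $G$. Up to the order of the columns it is
$$B=\begin{pmatrix}G'&G''\\0&\mathrm{Id}\end{pmatrix},$$
where $G'$ is $r\times r$ and $|\det B|\le H:=r!\,R^r$.

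Fix $\eta>0$, and consider the matrices with $|\det G'|\ge\eta R^r$. The lattice $B\mathbb Z^n$ determines $G'\mathbb Z^r$, and it determines each column of $(G'\ G'')$ modulo $G'\mathbb Z^r$. A coset of $G'\mathbb Z^r$ has $O(1/\eta)$ points in $[0,R]^r$, because the translates of $G'[0,1)^r$ by these points are disjoint and lie in $[0,(r+1)R]^r$. So each lattice arises from $O(\eta^{-n})$ of these matrices.

There are $R^{rn}$ choices of $(G'\ G'')$, and $\varepsilon(H,h)=O(1/\log\ell)$. Proposition 4 gives
$$\Pr\bigl[\det B\ne0,\ \kappa(B)>h\bigr]\le\Pr\bigl[|\det G'|<\eta R^r\bigr]+O(\eta^{-n}/\log\ell).$$
As $\ell\to\infty$, the right side tends to the measure of $\{X\in[0,1]^{r\times r}\mid|\det X|\le\eta\}$. This measure tends to zero with $\eta$. Theorem 1 now yields $\rho(A)=O(\ell\log^2\ell)$ with probability tending to one.

For the lower bound, let $g$ be the first row of $G$. The event $g_1=g_2$ has vanishing probability, and by symmetry we may assume $g_2<g_1$. Let $\xi$ be the largest partial quotient of $\theta=g_2/g_1$, and let $p/q$ be the convergent preceding it. Then
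$$0<|q\theta-p|\le\frac1{\xi q}.$$
Take $u=(-p,q,0,\dots,0)$. Let $y$ express $(q,p,0,\dots,0)$ in terms of $g$ and the last $n-1$ unit rows. Its coefficients on $g$ and on the second unit row are $q/g_1$ and $p-q\theta$. Hence
$$|y|\cdot|Au|=2q\,|q\theta-p|\in(0,2/\xi],$$
and Theorem 1 gives $\rho(A)\ge\xi/4$.

The probability that $\gcd(g_1,g_2)>e$ is $O(1/e)$. Given that the gcd equals $e$, the fraction $\theta$ is uniform among the reduced fractions in $(0,1)$ with denominator at most $R/e$. Lemma 7, with $\alpha$ arbitrarily small, shows that $\xi\ge4\ell/\log\ell$ with probability tending to one. □

## 5 Epilogue

Termination of the CG procedure is governed by the Diophantine properties of the constraint matrix, and it can occur without a polyhedral integer hull. For $n\ge3$ the fully irrational examples are rare. The matrices in $\mathrm{SL}_n(\mathbb R)$ with positive norm minimum form a set of Hausdorff dimension $n-1$ [14], which is the dimension of the row scalings alone. A conjecture going back to Cassels and Swinnerton-Dyer [5] predicts that they all come from totally real fields. By Theorem 2, it is equivalent to the same statement for square matrices with $\rho<\infty$ whose rows vanish at no nonzero integer vector.

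Two questions remain. We do not know whether the logarithm in Theorem 1 is needed; for the $0/1$ cube, the logarithm in the bound of [15] was recently removed by Del Pia [12]. Also, our lower bounds use the freedom to choose the direction of each inequality and the right-hand side. We have not characterized finite rank for one prescribed polyhedron with $\kappa(A)=\infty$.
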